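# Learning from Multiple Partially Observed Views – a Hold-Out Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalization bounds of Amini, Usunier and Goutte for classifiers trained on observed and artificially generated views. Bounds of this kind are usually proved by symmetrization with a ghost sample, together with McDiarmid's inequality. We give a short, self-contained proof that needs neither. The idea is to read the Rademacher signs as a split of the training set. The uniform deviation then exceeds twice the empirical Rademacher complexity by at most an average of hold-out errors, and each of these is controlled as a sum of independent variables. One argument covers both the baseline and the multi-view Gibbs classifier under the original assumptions, and it reduces the confidence term by more than half.

## 1 Introduction

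We consider classification when each example has several views, only one of which is observed, and the others can be generated approximately. A typical case is a document written in one language and machine-translated into several others. The main theorem of Amini, Usunier and Goutte [1, Theorem 1] bounds the error of Empirical Risk Minimization (ERM) with and without the generated views.

The multi-view part of this theorem is bookkeeping. The difficulty is to bound a uniform deviation, with high probability, by an *empirical* Rademacher complexity [4, 8]. The standard argument, in textbooks [11, Theorem 3.3] and in recent expositions [2, Theorem 9.5], compares these two random quantities through their expectations. Symmetrization relates the expectations, and McDiarmid's inequality [10] controls the fluctuations around them.

We instead compare the two quantities directly on the training sample. This takes Jensen's inequality, Markov's inequality and Hoeffding's lemma for one bounded variable, whose proof we include. No ghost sample, martingale or union bound is involved, and no generalization bound is quoted.

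Sections 2 and 3 recall the framework and the two learning tasks. Section 4 states the theorem and Section 5 proves it. Finally, Section 6 compares the argument with earlier ones and credits the ideas it borrows.

## 2 Framework and Definitions

This section fixes the notation, which follows [1].

### 2.1 Observed and Completed Examples

An observation is a sequence $\mathbf{x}=(x^1,\dots,x^V)$ with $x^v\in\mathcal{X}_v\cup\{\bot\}$, where $\bot$ marks a missing view. Examples $z=(\mathbf{x},y)$, with $y\in\{0,1\}$, follow a distribution $\mathcal{D}$ under which exactly one view is observed almost surely. We discard the null set where this fails.

Fixed functions $\Psi_{v\to v'}:\mathcal{X}_v\to\mathcal{X}_{v'}$ generate the missing views. If $v$ is the observed view, the *completed* observation $\underline{\mathbf{x}}$ has $\underline{x}^v=x^v$ and $\underline{x}^{v'}=\Psi_{v\to v'}(x^v)$ for $v'\ne v$.

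### 2.2 Error and Capacity

A stochastic classifier $c$ takes values in $[0,1]$. Its $0/1$ loss and generalization error are

$$e(c,(\mathbf{x},y))=c(\mathbf{x})(1-y)+(1-c(\mathbf{x}))y,\qquad \epsilon(c)=\mathbb{E}_{z\sim\mathcal{D}}\,e(c,z).$$

Each view has a nonempty set $\mathcal{H}_v$ of classifiers $h_v:\mathcal{X}_v\to\{0,1\}$, with loss class $e\circ\mathcal{H}_v=\{e(h_v,\cdot)\mid h_v\in\mathcal{H}_v\}$. We write $\mathbf{h}=(h_1,\dots,h_V)$ for an element of $\mathcal{H}=\mathcal{H}_1\times\dots\times\mathcal{H}_V$.

The *empirical Rademacher complexity* of a class $\mathcal{F}$ on points $u_1,\dots,u_n$ is

$$\hat{\mathcal{R}}_n\big(\mathcal{F},(u_i)_{i=1}^n\big)\stackrel{def}{=}\frac1n\,\mathbb{E}_\sigma\sup_{f\in\mathcal{F}}\sum_{i=1}^n\sigma_if(u_i),\tag{1}$$

where $\sigma$ is uniform on $\{-1,+1\}^n$, and $\hat{\mathcal{R}}_0=0$.¹ The definition in [4], to which [1] refers, has an extra factor of 2 and an absolute value. Both can only increase the complexity, so our bounds also hold with that definition.

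## 3 The Two Learning Tasks

Let $\mathcal{S}=(z_i)_{i=1}^m$, with $z_i=(\mathbf{x}_i,y_i)$, be the training set. It is used in one of two ways.

- **Baseline:** For each $v$, the classifier $\hat h_v\in\mathcal{H}_v$ minimizes the total loss on $\mathcal{S}^v=((x_i^v,y_i))_{i:\,x_i^v\ne\bot}$, a sequence of size $m_v$. Prediction uses $c^b_{\mathbf{h}}(\mathbf{x})=h_v(x^v)$, where $v$ is the observed view.

- **Multi-view Gibbs Classifier:** For each $v$, the classifier $\hat h_v\in\mathcal{H}_v$ minimizes the total loss on $\underline{\mathcal{S}}^v=((\underline{x}_i^v,y_i))_{i=1}^m$. Prediction uses $c^{mg}_{\mathbf{h}}(\mathbf{x})=\frac1V\sum_v h_v(\underline{x}^v)$.

## 4 The Bounds for the ERM Principle

We now state the result, with the confidence term that our proof gives.

**Theorem 1** *Let $\mathcal{S}$ consist of $m$ examples drawn i.i.d. from $\mathcal{D}$, and let $0<\delta<1$.*

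**Baseline setting:** *with probability at least $1-\delta$,*

$$\epsilon(c^b_{\hat{\mathbf{h}}})\le\inf_{\mathbf{h}\in\mathcal{H}}\epsilon(c^b_{\mathbf{h}})+2\sum_{v=1}^V\frac{m_v}{m}\hat{\mathcal{R}}_{m_v}(e\circ\mathcal{H}_v,\mathcal{S}^v)+2\sqrt{\frac{\ln(1/\delta)}{m}}.$$

**Multi-view Gibbs setting:** *with probability at least $1-\delta$,*

$$\epsilon(c^{mg}_{\hat{\mathbf{h}}})\le\inf_{\mathbf{h}\in\mathcal{H}}\epsilon(c^b_{\mathbf{h}})+\frac2V\sum_{v=1}^V\hat{\mathcal{R}}_{m}(e\circ\mathcal{H}_v,\underline{\mathcal{S}}^v)+2\sqrt{\frac{\ln(1/\delta)}{m}}+\eta,$$

*where $\eta=\inf_{\mathbf{h}}\epsilon(c^{mg}_{\mathbf{h}})-\inf_{\mathbf{h}}\epsilon(c^{b}_{\mathbf{h}})$.*

Theorem 1 of [1] is the same statement with the confidence term $6\sqrt{\ln(2/\delta)/(2m)}$. That term equals $3\sqrt2\,\sqrt{\ln(2/\delta)/m}$, which is more than twice ours, so the original theorem follows.

The confidence term is common to both bounds, so the trade-off identified in [1] is unchanged. Generated views give each classifier $m$ training examples instead of $m_v$, at the cost $\eta$ in best achievable error.

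## 5 Proof by Hold-Out

We first prove a deviation bound for a general class of functions, then apply it to both learning tasks at once.

### 5.1 Rademacher Signs as a Split of the Sample

We need Hoeffding's lemma [7]: for a random variable $X\in[-1,1]$ and $\lambda>0$,

$$\mathbb{E}\exp\big(\lambda(\mathbb{E}X-X)\big)\le\exp(\lambda^2/2).\tag{2}$$

Indeed, let $\psi(\lambda)$ be the logarithm of the left side. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $X$ under the law reweighted in proportion to $\exp(-\lambda X)$. This variance is at most 1 because $X^2\le1$, so $\psi(\lambda)\le\lambda^2/2$.

Write $Pf=\mathbb{E}_{z\sim\mathcal{D}}f(z)$.

**Proposition 2** *Let $\mathcal{F}$ be a nonempty class of functions with values in $[-1,1]$, and let $0<\delta<1$. With probability at least $1-\delta$ over $\mathcal{S}$,*

$$\sup_{f\in\mathcal{F}}\sum_{i=1}^m\big(Pf-f(z_i)\big)\le2\,\mathbb{E}_\sigma\sup_{f\in\mathcal{F}}\sum_{i=1}^m\sigma_if(z_i)+2\sqrt{m\ln(1/\delta)}.$$

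**Proof.** Given $\sigma$, call $T=\{i:\sigma_i=+1\}$ the *held-out* set. In the sum $\sum_i\sigma_if(z_i)$, replace each held-out term by its mean, which gives

$$a_\sigma(f)=|T|\,Pf-\sum_{i\notin T}f(z_i).$$

Let $A_\sigma=\sup_f a_\sigma(f)$ and $B_\sigma=\sup_f\sum_i\sigma_if(z_i)$. Each index is held out with probability $1/2$, so for every $f$,

$$\sum_{i=1}^m\big(Pf-f(z_i)\big)=2\,\mathbb{E}_\sigma a_\sigma(f)\le2\,\mathbb{E}_\sigma A_\sigma.\tag{3}$$

It therefore suffices to show that $W=\mathbb{E}_\sigma(A_\sigma-B_\sigma)$ is at most $\sqrt{m\ln(1/\delta)}$ with probability at least $1-\delta$.

*One split.* Fix $\lambda>0$, the signs $\sigma$ and the examples $(z_i)_{i\notin T}$. Then $a_\sigma(f)$ and $A_\sigma$ are constants. For every $f$,

$$a_\sigma(f)-B_\sigma\le a_\sigma(f)-\sum_{i=1}^m\sigma_if(z_i)=\sum_{i\in T}\big(Pf-f(z_i)\big).$$

Let $\mathbb{E}'$ denote expectation over the held-out examples. By independence and (2),

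$$\exp\big(\lambda a_\sigma(f)\big)\cdot\mathbb{E}'\exp(-\lambda B_\sigma)\le\exp(\lambda^2|T|/2).$$

Only the first factor depends on $f$, so we may replace $a_\sigma(f)$ by its supremum $A_\sigma$. Integrating over the remaining examples gives, for every $\sigma$,

$$\mathbb{E}_{\mathcal{S}}\exp\big(\lambda(A_\sigma-B_\sigma)-\lambda^2|T|/2\big)\le1.\tag{4}$$

*All splits.* Average (4) over $\sigma$. Since $\mathbb{E}_\sigma|T|=m/2$, Jensen's inequality gives

$$\mathbb{E}_{\mathcal{S}}\exp\big(\lambda W-\lambda^2m/4\big)\le1.$$

By Markov's inequality, $W\le\lambda m/4+\ln(1/\delta)/\lambda$ with probability at least $1-\delta$. Taking $\lambda=2\sqrt{\ln(1/\delta)/m}$ finishes the proof. ∎

To see why this is a hold-out argument, suppose that $a_\sigma$ has a maximizer. It can be chosen without looking at the examples in $T$, and $A_\sigma-B_\sigma$ is at most its deviation on those examples. However rich $\mathcal{F}$ is, each split tests just one function on fresh data.

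### 5.2 Proof of Theorem 1

Let $c_{\mathbf{h}}$ stand for $c^b_{\mathbf{h}}$ or $c^{mg}_{\mathbf{h}}$, according to the setting. The loss is affine in the prediction, so

$$\ell_{\mathbf{h}}(z)\stackrel{def}{=}e(c_{\mathbf{h}},z)=\sum_{v=1}^Vw_v(\mathbf{x})\,e\big(h_v,(\underline{x}^v,y)\big)\in[0,1],$$

where $w_v(\mathbf{x})$ is the indicator of $x^v\ne\bot$ in the baseline setting and $1/V$ in the Gibbs setting.

The $v$-th term involves only $h_v$, and $\mathcal{H}$ is a product, so optimization over $\mathbf{h}$ can be done view by view. Hence $\hat{\mathbf{h}}$ minimizes $\sum_i\ell_{\mathbf{h}}(z_i)$. For the same reason, on every sample,

$$R\stackrel{def}{=}\frac1m\mathbb{E}_\sigma\sup_{\mathbf{h}}\sum_{i=1}^m\sigma_i\ell_{\mathbf{h}}(z_i)=\begin{cases}\sum_v\frac{m_v}{m}\hat{\mathcal{R}}_{m_v}(e\circ\mathcal{H}_v,\mathcal{S}^v)&\text{(baseline)},\\[4pt]\frac1V\sum_v\hat{\mathcal{R}}_m(e\circ\mathcal{H}_v,\underline{\mathcal{S}}^v)&\text{(Gibbs)}.\end{cases}\tag{5}$$

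Fix $\mathbf{h}'\in\mathcal{H}$ and apply Proposition 2 to $\mathcal{F}=\{\ell_{\mathbf{h}}-\ell_{\mathbf{h}'}\mid\mathbf{h}\in\mathcal{H}\}$. This class also has complexity $R$, because $\mathbb{E}_\sigma\sum_i\sigma_i\ell_{\mathbf{h}'}(z_i)=0$. Its member $f=\ell_{\hat{\mathbf{h}}}-\ell_{\mathbf{h}'}$ satisfies $\sum_if(z_i)\le0$ and $Pf=\epsilon(c_{\hat{\mathbf{h}}})-\epsilon(c_{\mathbf{h}'})$. So, with probability at least $1-\delta$,

$$\epsilon(c_{\hat{\mathbf{h}}})\le\epsilon(c_{\mathbf{h}'})+2R+2\sqrt{\ln(1/\delta)/m}.\tag{6}$$

Now let $\mathbf{h}'$ run through a sequence along which $\epsilon(c_{\mathbf{h}'})$ decreases to its infimum. The events (6) are nested, so their intersection has probability at least $1-\delta$. On it, (6) holds with $\inf_{\mathbf{h}}\epsilon(c_{\mathbf{h}})$ in place of $\epsilon(c_{\mathbf{h}'})$.

Together with (5), this is the baseline bound. It is also the Gibbs bound, since $\inf_{\mathbf{h}}\epsilon(c^{mg}_{\mathbf{h}})=\inf_{\mathbf{h}}\epsilon(c^b_{\mathbf{h}})+\eta$. ∎

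## 6 Comparison with Earlier Proofs

The reduction in Section 5.2 is routine, and the simplification lies in the proof of Proposition 2. The proof in [1] is deferred to supplementary material, which we have not consulted. Its confidence term is exactly twice that of the textbook bound [11, Theorem 3.3], whose proof uses symmetrization, two applications of McDiarmid's inequality and a union bound.

The shortest earlier route we know applies McDiarmid's inequality only once, to the difference between the uniform deviation and its empirical estimate. Bartlett, Boucheron and Lugosi [3] do this for the maximal discrepancy between two half-samples. For the class of Section 5.2, changing one example moves $\sup_f\frac1m\sum_i(Pf-f(z_i))-2R$ by at most $4/m$, which gives the confidence term $2\sqrt{2\ln(1/\delta)/m}$. Table 1 lists what each route needs when written out in full.

Table 1: Ingredients of the three proofs.

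| Ingredient | Textbook | Single McDiarmid | Section 5 |
|---|---|---|---|
| Hoeffding's lemma, Jensen, Markov | yes | yes | yes |
| Ghost sample and exchange of pairs | yes | yes | no |
| Bounded differences of the suprema | yes | yes | no |
| Martingale proof of McDiarmid's inequality | yes | yes | no |
| Union bound | yes | no | no |

The one-line relation (3) takes the place of symmetrization, and a single conditioning takes the place of the $m$-step martingale. The earlier routes also show that the uniform deviation concentrates around its mean. Ours does not, and Theorem 1 does not require it.

**Borrowed ideas** Using Jensen's inequality to control an average of dependent sums goes back to Hoeffding's treatment of U-statistics [7]. Blum, Kalai and Langford [5] apply this kind of averaging to hold-out estimates. Writing a sum as an average over random subsets, as in (3), is familiar from the proof of the decoupling inequality [13, Section 6.1].

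In expectation, our argument reduces to the classical symmetrization inequality. Fromont [6] proves an analogue of that inequality for resampling weights (see also [9]). Syrgkanis [12] uses hypotheses trained on half of a sample to refine the Rademacher bound in expectation, but keeps the ghost sample and obtains a dependence of $1/\delta$ on the confidence. We have not found the direct comparison (4) in earlier work.

## 7 Conclusion

We gave a self-contained proof of both bounds in the main theorem of [1], with a smaller confidence term. The two settings are instances of ERM for a loss that is additive over views. The Rademacher bound they require follows from a hold-out estimate averaged over all splits of the training set.

This last step is not specific to multi-view learning. For any class of $[0,1]$-valued functions, applying Proposition 2 to the functions $2f-1$ proves the textbook empirical Rademacher bound, with $\sqrt{\ln(1/\delta)/m}$ in place of $3\sqrt{\ln(2/\delta)/(2m)}$.

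## Footnotes

¹ We adopt the usual convention, implicit in [1], that the functions, suprema and errors of learned classifiers that appear are measurable. No supremum, and no infimum of the generalization error, is assumed to be attained.
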